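# An Exact Law for Swing-by Dynamics in Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) introduced the structured identity mapping (SIM) task as a model of concept learning. They observed that the out-of-distribution loss of a symmetric two-layer linear network can rise between two descents, a behavior they named Swing-by. Their theory bounds the entries of the Jacobian when signal strengths are widely separated, but it does not prove that the loss ever rises. We determine the small-initialization dynamics of this model. First, we obtain sharp asymptotics of the Jacobian for arbitrary signal strengths, including ties, and for every step size below the stability threshold. Second, for step sizes below half of that threshold, we give a necessary and sufficient condition for each Swing-by under a generic initialization. We also find its start, its end and the exact exponent of its height. Consequently, with $m$ distinct signal strengths and vanishing Gaussian initialization, the number of descents converges in law to $1+\mathrm{Binomial}(m-1,1/2)$.

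## 1 Introduction

A learner generalizes compositionally when it handles unseen combinations of familiar concepts. Experiments with diffusion models indicate that this ability appears one concept at a time, in an order set by the strength of each concept in the data (Okawa et al., 2023; Park et al., 2024).

Yang et al. (2025) modeled these experiments by the SIM task. Their main theoretical result (Section 4.2 and Lemmas D.1–D.8 there) concerns the network $x\mapsto UU^\top x$. It says that the diagonal entries of the Jacobian grow in turn, and that each one then suppresses its row and column. The result requires signal strengths that differ by factors larger than $3$, no non-informative directions, and a step size of at most $1/180$ of the stability threshold. Off-diagonal entries are bounded from below only at the start of training. The passage to a non-monotonic test loss rests on an informal argument and simulations, and multiple descent is reported to need a delicate choice of signals and seeds.

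In this work we remove these restrictions and determine every ascent of the test loss above the scale of the initialization.

- **Sharp dynamics of the Jacobian.** Theorem 3.1 tracks the Jacobian through all stages and gives the exact order of the peak of each off-diagonal block. It allows arbitrary gaps, ties and non-informative directions, every width that can fit the data, and every step size below the stability threshold.
- **A criterion for Swing-by.** Theorem 3.2 shows that the loss rises once or not at all between consecutive concepts. For distinct signal strengths, the sign of one Cholesky coefficient of the initial Jacobian decides which case occurs. We locate the ascent up to $O(1)$ steps and find its height up to a constant factor.
- **The law of multiple descent.** Theorem 3.3 shows that under random initialization the Swing-bys are asymptotically independent fair coin flips. This also holds for finite training sets.

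Thus multiple descent needs no tuning of the signals. They determine how high the ascents are, while the limiting number of ascents depends only on how many distinct strengths there are. Earlier work is discussed in App. A.

## 2 Preliminaries and Problem Setting

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $X^+$ for $X(t+1)$ when $X=X(t)$. All asymptotics are for the initialization scale $\omega\to0$, with the data, step size and shape of the initialization fixed. Constants in $O(\cdot)$ and $\asymp$ do not depend on $\omega$ or $t$. The letter $c$ is a positive constant of this kind, and it may decrease from line to line.

### 2.1 Problem Setting

**Training set.** SIM has $s\le d$ Gaussian clusters in $\mathbb R^d$. They have means $\mu_1e_1,\dots,\mu_se_s$ and common covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_s^2,0,\dots,0)$, where $\mu_i,\sigma_i>0$. The second moment matrix is $A=\operatorname{diag}(a_1,\dots,a_s,0,\dots,0)$. We call $a_i=\sigma_i^2+\mu_i^2/s$ the signal strengths and sort them so that $a_1\ge\dots\ge a_s$.

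**Loss function.** The Jacobian is $W=UU^\top$ with $U\in\mathbb R^{d\times d'}$, and $\mathcal L(U)=\frac12\|(W-I)A^{1/2}\|^2$. We run gradient descent $U^+=U-\frac\eta2\nabla\mathcal L(U)$, where the factor $\frac12$ matches the time scale of Yang et al. With $H=\eta A$,

$$W^+=MWM,\qquad M=I+H-\tfrac12(HW+WH).\tag{2.1}$$

Let $h_1>\dots>h_m$ be the distinct positive eigenvalues of $H$, and let $h_{m+1}=0$. They divide the coordinates into blocks, and block $m+1$ is empty if $d=s$. From now on, subscripts of matrices and vectors refer to these blocks.

**Initialization.** We take $U(0)=\sqrt\omega\,U_0$, where the first $s$ rows of $U_0$ are linearly independent. We use the block factorizations

$$W(t)=L(t)D(t)L(t)^\top,\qquad W_0:=U_0U_0^\top=L^0D^0L^{0\top},$$

where $L$ is block lower triangular with identity diagonal blocks and $D=\operatorname{diag}(D_1,\dots,D_{m+1})$. Thus $D_i^0\succ0$ for $i\le m$.

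**Evaluation.** The test loss is $\ell(t)=\frac12\|(W(t)-I)\hat x\|^2$ at $\hat x=(\mu_1,\dots,\mu_s,0,\dots,0)$. The proofs use only that $\hat x_k\neq0$ for $k\le m$ and $\hat x_{m+1}=0$.

An *ascent* is a maximal integer interval $[t^-,t^+]$, with $t^-<t^+$, on which $\ell$ strictly increases. Its *height* is $\ell(t^+)-\ell(t^-)$. A *Swing-by* is an ascent of height at least $\omega^{2/3}$. This cutoff only discards fluctuations at the scale of the initialization, and any exponent in $[4/7,1)$ gives the same results. The *number of descents* is one plus the number of Swing-bys.

## 3 Theoretical Explanation

We state the results and their meaning here. The proofs are in Apps. B–D.

### 3.1 The Evolution of the Jacobian

Set $N=\log(1/\omega)$ and

$$b_i=\log(1+h_i),\qquad r_{ij}=-\log\Big(1-\frac{h_i-h_j}2\Big),\qquad \nu_i(t)=\min\{1,\omega e^{2b_it}\}.$$

Block $i\le m$ will be learned at time $T_i=N/(2b_i)$. Put $T_0=0$ and $T_{m+1}=\kappa T_m$, where $\kappa\ge2$ is any fixed number.

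**Reference dynamics.** Let $M_i(X)=I+h_i(I-X)$ and $F_i(X)=XM_i(X)^2$. For $i<j$, writing $M_i=M_i(D_i)$, define the linear map

$$\Phi^D_{ij}(Z)=M_jZM_i^{-1}-\frac{h_i+h_j}2\left(ZD_iM_i^{-1}+M_jD_jZM_i^{-2}\right).$$

When $D_i=\lambda$ and $D_j=\lambda'$ are scalars, this map multiplies by a number $\phi_{ij}(\lambda,\lambda')$. The reference dynamics are

$$\Lambda_i^+=F_i(\Lambda_i),\quad\Lambda_i(0)=\omega D_i^0,\qquad Z_{ji}^+=\Phi_{ij}^\Lambda(Z_{ji}),\quad Z_{ji}(0)=L^0_{ji},$$

where $\Lambda=\operatorname{diag}(\Lambda_i)$. In eigenbases of the $D_i^0$, these are scalar recursions.

**Scales.** For $i<j$ and $\tau\in[T_k,T_{k+1})$, let

$$\rho_{ij}(\tau)=\begin{cases}b_i-b_j,&k<i,\\ (h_i-h_k)/2+r_{kj},&i\le k<j,\\ (h_i-h_j)/2,&j\le k.\end{cases}$$

Define $\Theta_{ij}(t)=\Theta_{ji}(t)=\exp(-\int_0^t\rho_{ij})$ and $\Theta_{ii}=1$. This is the true scale of $Z_{ji}$ until block $i+1$ begins to be learned, and an upper bound afterwards.

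**Theorem 3.1 (Jacobian Dynamics).** *Suppose $0<\eta a_1<1$. The following hold for all small $\omega$.*

*(a) For $0\le t\le T_{m+1}$, all $i$, and all $j>i$,*
$$D_i=\Lambda_i+O(\omega^c\nu_i),\qquad L_{ji}=Z_{ji}+O(\omega^c\Theta_{ij}).$$

*(b) For all $t\ge0$, $W(t)=\Lambda(t)+O(\omega^c)$. Here $\Lambda_i(t)=\mathbb 1_{\{t\ge T_i\}}I+O(e^{-c|t-T_i|})$ for $i\le m$.*

*(c) If $i<j$ and $L_{ji}^0\ne0$, then $\sup_{t\ge0}\|W_{ji}(t)\|\asymp\omega^{(b_i-b_j)/(2b_i)}$.*

*(d) For every $x$ in the range of $A$, $W(t)x\to x$ geometrically as $t\to\infty$.*

The restrictions on width and step size are sharp, apart from the endpoint $\eta a_1=1$. If $d'<s$, the rank of $W$ is too small for (d). If $\eta a_1>1$, every global minimizer is linearly unstable by (C.2) below.

### 3.2 Explaining Model Behavior

Now suppose $\eta a_1<1/2$. For $k\le m$, put

$$p_k=-\log(1-2h_k),\quad r_k=r_{k,k+1},\quad\delta_k=\omega^{\frac{b_k-b_{k+1}}{2b_k}},\quad\theta_k(t)=\delta_ke^{-r_k(t-T_k)},$$

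$$K_k=\lim_{t\to\infty}\theta_k(t)^{-1}\prod_{\tau<t}\phi_{k,k+1}(\Lambda_k(\tau),0).$$

The matrix $K_k$ depends on the initialization only through $\omega$ and $D_k^0$. It is positive definite, with eigenvalues $\asymp1$ (Lemma B.3). Define

$$\chi_k=\hat x_{k+1}^\top L^0_{k+1,k}K_k\hat x_k\qquad(k<m).$$

Also let $\chi_m=\|L^0_{m+1,m}K_m\hat x_m\|$ if $d>s$, and $\chi_m=1$ if $d=s$.

**Theorem 3.2 (Swing-by Criterion).** *Suppose $0<\eta a_1<1/2$, and fix $\zeta>0$. There is a constant $t_*$ such that the following hold for all small $\omega$ with $\min_k|\chi_k|\ge\zeta$.*

*(a) For $t\le t_*$, $\ell(t)=\ell(0)+O(\omega)$. After time $t_*$ there is exactly one ascent for each $k<m$ with $\chi_k>0$, and there are no other ascents.*

*(b) The ascent belonging to $k$ lies in $(T_k,T_{k+1})$. Its endpoints are*

$$t_k^-=T_k+\frac{\log(1/\delta_k)}{2p_k-r_k}+O(1),\qquad t_k^+=T_k+\frac{\log(1/\delta_k)}{2b_{k+1}+r_k}+O(1).$$

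*It is a Swing-by of height $\asymp\omega^{\gamma_k}$, where*

$$\gamma_k=\Big(1-\frac{b_{k+1}}{b_k}\Big)\frac{p_k}{2p_k-r_k}<\frac47.$$

*(c) For all sufficiently large $t$, the ratio $\ell(t+1)/\ell(t)$ equals $(1-2h_m)^2+O(\omega^c)$ if $d=s$, and $(1-h_m/2)^2+O(\omega^c)$ if $d>s$.*

**Distinct signal strengths.** If $m=s$, then $K_k$ is a positive number. The hypothesis on the $\chi_k$ then holds, for some $\zeta$, as soon as the nonempty blocks $L^0_{k+1,k}$ are nonzero. Let $u_k$ be the $k$-th row of $U_0$, and let $u_k^\perp$ be its component orthogonal to the earlier rows. Since $L^0_{k+1,k}=\langle u_{k+1},u_k^\perp\rangle/\|u_k^\perp\|^2$ for $k<s$,

$$\text{a Swing-by follows concept }k\iff\langle u_{k+1},u_k^\perp\rangle>0.$$

As $\eta\to0$, the exponent $\gamma_k$ tends to $4(a_k-a_{k+1})/(7a_k+a_{k+1})$.

**The mechanism.** Let $\ell_k=\frac12\sum_{j>k}\|\hat x_j\|^2$. Lemma D.2 shows that on the plateau between $T_k$ and $T_{k+1}$, the difference $\ell(t)-\ell_k$ is the sum of three terms,

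$$\underbrace{\alpha_ke^{-2p_k(t-T_k)}}_{\text{residual of concept }k}\ -\ \underbrace{\chi_k\theta_k(t)}_{\text{interaction}}\ -\ \underbrace{\beta_k\nu_{k+1}(t)}_{\text{growth of concept }k+1},$$

each with relative error $O(\omega^c)$, where $\alpha_k,\beta_k\asymp1$. The interaction always dominates on an interval of length $\asymp N$. If $\chi_k>0$, it holds the loss below $\ell_k$, and the loss rises as the interaction is suppressed.

**Theorem 3.3 (Law of Multiple Descent).** *Suppose $0<\eta a_1<1/2$ and $d'\ge s$. Let $U_0$ have a density that is invariant under changing the sign of any row. As $\omega\to0$, the set of $k<m$ with a Swing-by in $(T_k,T_{k+1})$ converges in law to a uniformly random subset of $\{1,\dots,m-1\}$, and*

$$\text{number of descents}\ \Longrightarrow\ 1+\mathrm{Binomial}(m-1,\tfrac12).$$

*Now let $A$ be the empirical second moment of $n\ge1$ samples per cluster, with $\eta\lambda_{\max}(A)<1/2$, and let $U_0$ be an independent standard Gaussian matrix. For almost every sample, the same conclusion holds with $m=s$.*

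**Remark on failure modes.** Yang et al. describe runs in which one concept is not learned. By Theorem 3.1(d), this cannot persist at sufficiently small initialization, however close the fixed signal strengths are.

**Remark on the update rule.** The appendix of Yang et al. drops the terms of order $\eta^2$ from (2.1). We keep them because the truncated recursion does not preserve the form $UU^\top$. Indeed, take two coordinates with $h_1\neq h_2$ and $w_{12}(0)\ne0$. In the limit $\omega\to0$, each truncated step multiplies $w_{12}^2/(w_{11}w_{22})$ by $(1+h_1+h_2)^2/((1+2h_1)(1+2h_2))>1$. This ratio therefore exceeds $1$ after boundedly many steps.

## 4 Conclusion

At small initialization, Swing-by in the symmetric two-layer model is governed by the first subdiagonal of the block Cholesky factor of the initial Jacobian. These blocks decide which ascents occur. The signal strengths and the step size fix their times and the exponents of their heights. Under random initialization, every pattern of Swing-bys has the same limiting probability. App. E discusses consequences and limitations.

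## A Related Work

**Compositional generalization and non-monotonic curves.** The SIM task and the picture of growth followed by suppression are due to Yang et al. (2025). So is the idea that positive off-diagonal entries produce a temporary gain in test loss. Olmin and Lindsten (2024) study epoch-wise double descent for decoupled two-layer dynamics. Gusev et al. (2026) prove non-monotonicity of classification accuracy at vanishing initialization with isotropic inputs, through an effect that occurs while the predictor is still small. The ascents studied here come from the coupling between modes, after some modes have been learned.

**Learning dynamics of linear networks.** Sequential learning of modes is well established (Saxe et al., 2014; Gidel et al., 2019; Li et al., 2021; Jin et al., 2023). The comparison of early training with power iteration, which we use in Lemma C.1, is also known (Stöger and Soltanolkotabi, 2021). Min and Vidal (2025) prove incremental learning from general initialization for unweighted symmetric factorization. Martin et al. (2026) obtain alignment rates and learning times for whitened inputs. Both rely on closed-form solutions of Riccati equations, whereas the SIM dynamics contain the term $AW^2+W^2A$, which is not of Riccati type. Theorem 3.1(b) is the counterpart of these results. It is too coarse to detect a Swing-by, for which we need the relative estimates in part (a).

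The model is the tied linear autoencoder of Xu (1993). From orthonormal initialization its gradient flow reduces to Oja's flow (Yan et al., 1994; Bah et al., 2022), and Golikov et al. (2026) study its large-size limits. Our use of triangular factors to separate scales follows the classical analysis of the LR and QR algorithms (Wilkinson, 1965).

## B Proofs and Calculations for the Reference Dynamics

In Apps. B and C we assume only $h_1<1$.

**Lemma B.1 (Scalar Growth).** *Let $\lambda(t)$ be an eigenvalue of $\Lambda_i(t)$ with $i\le m$. Then*

$$0<\lambda\le\tfrac{32}{27},\qquad\lambda\asymp\nu_i,\qquad\lambda(t)=\mathbb 1_{\{t\ge T_i\}}+O(e^{-c|t-T_i|}).$$

*For $t\le T_i$, $\lambda(t)=\lambda(0)e^{2b_it}(1+O(\nu_i))$. If $h_i<1/2$, then $1-\lambda(t)\asymp e^{-p_i\max\{t-T_i,0\}}$.*

*Proof.* Drop the index $i$ and put $v=\sqrt\lambda$, so that $v^+=v(1+h(1-v^2))$. If $v\le1$, then $v\le v^+\le v(2-v^2)\le\sqrt{32/27}$. If $1\le v\le\sqrt{32/27}$, then $22/27\le v^+\le v$. Hence $J=[2^{-1/2},\sqrt{32/27}]$ is invariant.

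Before $v$ enters $J$, the ratio $\lambda^+/\lambda=e^{2b+O(\lambda)}$ is at least $(1+h/2)^2$. The errors therefore sum geometrically, and $\lambda(t)=\lambda(0)e^{2bt+O(\lambda(t))}$. In particular, $v$ enters $J$ at time $T+O(1)$.

Put $z=v-1$. Then $z^+=-gz$, where $g=hv(1+v)-1$ is increasing in $v$. On $J$,

$$h-1\le g\le h(1+3z+z^2).$$

If $z\le0$ or $g\le0$, this gives $|g|\le\max\{h,1-h\}$. Consider a step with $z>0$ and $g>0$ that is not the first in $J$, and let $z',g'$ be the preceding values. If $z'>0$, we would have $g'<0$ and $z<z'$, hence $g<0$. So $z'<0$, $g'>0$ and $z\le|z'|$. It follows that

$$gg'\le h^2(1+3|z'|+z'^2)(1-3|z'|+z'^2)\le h^2.$$

Thus $z$ decays geometrically in $J$.

If $h<1/2$ and $v<1$, then $1-2h\le-g<1$ and $-g=(1-2h)e^{O(|z|)}$. So $v$ stays below $1$, and the last claim follows because $|z|$ is summable in $J$. ∎

**Lemma B.2 (Separation of Scales).** *Let $T_1/2\le t\le T_{m+1}$.*

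*(i) If $i\le j$ and $[i,j]\subsetneq[i',j']$, then $\Theta_{i'j'}=O(\omega^c\Theta_{ij})$.*

*(ii) If $i<l<j$, then $\Theta_{il}\Theta_{lj}\le\Theta_{ij}$ and $(\nu_l/\nu_i)\Theta_{il}\Theta_{lj}=O(\omega^c\Theta_{ij})$.*

*Proof.* (i) It suffices to enlarge the interval by one index. With $\rho_{ii}=0$, the difference $\rho_{i,j+1}-\rho_{ij}$ is a positive constant on each $[T_k,T_{k+1})$. This handles enlargement to the right, and also the case $i=j$.

For $i<j$, the difference $\rho_{i-1,j}-\rho_{ij}$ equals $b_{i-1}-b_i$ before $T_{i-1}$. It equals $r_{i-1,j}-b_i+b_j$ on $[T_{i-1},T_i)$, and $(h_{i-1}-h_i)/2$ afterwards. Since $b_{i-1}T_{i-1}=b_iT_i$, its integral up to $T_i$ is $(r_{i-1,j}+b_j)(T_i-T_{i-1})$. This is a positive multiple of $N$. By piecewise linearity, the integral is at least $cN$ for all $t\ge T_1/2$.

(ii) On $[T_k,T_{k+1})$, the quantity $\rho_{il}+\rho_{lj}-\rho_{ij}$ vanishes unless $i\le k<l$. In that case it equals

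$$\log\frac{1+h_l}{1+h_j}-\log\frac{2-h_k+h_l}{2-h_k+h_j},$$

which is positive because $h_k<1$. This proves the first inequality. It also proves the second for $t\ge(T_i+T_{i+1})/2$. For smaller $t\ge T_1/2$, we have $\nu_l/\nu_i=O(\omega^c)$. ∎

**Lemma B.3 (Reference Off-Diagonal Blocks).** *Let $i<j$ and $\Pi_{ij}(t)=\prod_{\tau<t}\phi_{ij}(\Lambda_i(\tau),0)$.*

*(i) For $t'\le t\le T_{m+1}$, the composition of the maps $\Phi_{ij}^{\Lambda(\tau)}$ over $t'\le\tau<t$ has norm $O(\Theta_{ij}(t)/\Theta_{ij}(t'))$.*

*(ii) Fix $\xi>0$. For $t\le T_{i+1}-\xi N+1$, the eigenvalues of $\Pi_{ij}$ are $\asymp\Theta_{ij}$, and $Z_{ji}=L_{ji}^0\Pi_{ij}+O(\omega^c\Theta_{ij})$.*

*(iii) The limit $K_k$ exists and has eigenvalues $\asymp1$. For $t\ge T_k$, $\Pi_{k,k+1}=\theta_k\,(K_k+O(e^{-c(t-T_k)}))$.*

*Proof.* In eigenbases of $D_i^0$ and $D_j^0$, each step multiplies an entry by $\phi_{ij}(\lambda,\lambda')$. This function is smooth on $[0,32/27]^2$, and

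$$\phi_{ij}(0,0)=e^{-(b_i-b_j)},\qquad\phi_{ij}(1,0)=e^{-r_{ij}},\qquad\phi_{ij}(1,1)=1-h_i-h_j.$$

These three values apply before $T_i$, between $T_i$ and $T_j$, and after $T_j$, respectively. By Lemma B.1 and $\Lambda_{m+1}=O(\omega)$, the deviations from them have a bounded sum over $[0,T_{m+1}]$.

Each value is at most $e^{-\rho_{ij}}$ in modulus. Indeed, $r_{ij}-r_{kj}\ge(h_i-h_k)/2$ for $i\le k<j$, and $|1-h_i-h_j|\le1-(h_i-h_j)$. This proves (i).

Before $T_{i+1}$ the applicable value equals $e^{-\rho_{ij}}$. Moreover,

$$\phi_{ij}(\lambda,0)=\frac{1+h_j-(h_i+h_j)\lambda/2}{1+h_i(1-\lambda)}$$

is bounded below by a positive constant on $[0,32/27]$. The logarithms of the multipliers therefore also have summable deviations, and these decay geometrically in $|\tau-T_i|$. This gives the eigenvalue bounds and (iii). In the range of (ii), $\sum_{\tau<t}\|\Lambda_j(\tau)\|=O(\omega^c)$, so replacing $\lambda'$ by $0$ causes a relative error $O(\omega^c)$. ∎

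## C Theoretical Analysis of the Jacobian

**Lemma C.1 (Initial Growth).** *Fix $\xi>0$ and let $E=I+H$. For $t\le T_1-\xi N+1$,*

$$W(t)=\omega E^t\big(W_0+O(\nu_1(t))\big)E^t.$$

*Proof.* Let $V=\omega^{-1}E^{-t}WE^{-t}$. By (2.1), $W^+-EWE$ is a sum of products of two or three copies of $W$ with constant diagonal matrices. When we substitute $W=\omega E^tVE^t$, each junction between two copies contributes $\omega E^{2t}=O(\nu_1)$. Hence $V^+=V+O(\nu_1)$ as long as $\|V-W_0\|\le1$. The increments up to time $t$ sum to $O(\nu_1(t))=o(1)$, so this condition persists. ∎

The next lemma is the main step. It shows that in triangular coordinates, every interaction among three distinct blocks is negligible.

**Lemma C.2 (One-Step Decoupling).** *Let $T_1/2\le t\le T_{m+1}$. Suppose that $L_{ji}=O(\Theta_{ij})$, $D_i=O(\nu_i)$ and $0\preceq D_i\preceq\frac32I$, and that $D_i^{-1}=O(1/\nu_i)$ for $i\le m$. Then $W^+$ has a block factorization with*

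$$D_i^+=F_i(D_i)+O(\omega^c\nu_i),\qquad L_{ji}^+=\Phi_{ij}^D(L_{ji})+O(\omega^c\Theta_{ij}).$$

*Proof.* Call a matrix *dominated* if its $(i,j)$ block is $O(\Theta_{ij})$ for all $i,j$. For blocks in position $(i,j)$ or $(j,i)$, write $\approx$ for equality up to $O(\omega^c\Theta_{ij})$. By Lemma B.2, a product of dominated matrices is dominated. Moreover, each term whose summation index lies outside the closed interval between $i$ and $j$ is $\approx0$. Write $\bar h=(h_i+h_j)/2$ and $M_i=M_i(D_i)$, and note that $M_i\succeq\frac12I$.

*Step 1: the matrix $Y=ML$.* For $j\ge i$,

$$W_{ji}=\sum_{l\le i}L_{jl}D_lL_{il}^\top.\tag{C.1}$$

Hence $W_{ji}\approx L_{ji}D_i$. So $M$ is dominated, with $M_{ii}\approx M_i$ and $M_{ji}\approx-\bar hL_{ji}D_i$ for $j>i$.

In the sum $Y_{ji}=\sum_{l\ge i}M_{jl}L_{li}$, a term with $i<l<j$ is $O((\nu_l+\omega^c)\Theta_{il}\Theta_{lj})$. It is $\approx0$ by Lemma B.2(ii), since $\nu_i\le1$. Thus, for $j>i$,

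$$Y_{ii}\approx M_i,\qquad Y_{ji}\approx M_jL_{ji}-\bar hL_{ji}D_i,\qquad Y_{ij}\approx-\bar hD_iL_{ji}^\top.$$

*Step 2: factoring $Y$.* Block Gaussian elimination gives $Y=PQ$, with $P$ unit lower triangular and $Q$ upper triangular:

$$Q_{ij}=Y_{ij}-\sum_{l<i}P_{il}Q_{lj},\qquad P_{ji}=\Big(Y_{ji}-\sum_{l<i}P_{jl}Q_{li}\Big)Q_{ii}^{-1}\qquad(j\ge i).$$

Every summation index lies outside $[i,j]$. By induction on $i$, the pivots have bounded inverses, both factors are dominated, $Q_{ij}\approx Y_{ij}$, and $P_{ji}\approx Y_{ji}M_i^{-1}$.

*Step 3: factoring $S=QDQ^\top$.* Since $\nu_l\le\nu_j$ for $l\ge j$,

$$S_{ji}=\sum_{l\ge j}Q_{jl}D_lQ_{il}^\top=M_jD_jY_{ij}^\top+O(\omega^c\nu_j\Theta_{ij})\qquad(j\ge i).$$

We construct $S=GD^+G^\top$, with $G$ unit lower triangular, from

$$G_{ji}D_i^+=S_{ji}-\sum_{l<i}G_{jl}D_l^+G_{il}^\top\qquad(j\ge i).$$

Assume inductively that $D_l^+=O(\nu_l)$ and $G_{jl}=O(\Theta_{lj}\nu_j/\nu_l)$ for $l<i$. Each subtracted term is then $O(\Theta_{lj}\Theta_{li}\nu_j\nu_i/\nu_l)=O(\omega^c\nu_j\Theta_{ij})$.

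Taking $j=i$ gives $D_i^+=D_iM_i^2+O(\omega^c\nu_i)$. For $i\le m$, its inverse is $D_i^{-1}M_i^{-2}+O(\omega^c/\nu_i)$. Taking $j>i$ now gives

$$G_{ji}=-\bar hM_jD_jL_{ji}M_i^{-2}+O(\omega^c\Theta_{ij}\nu_j/\nu_i).$$

This closes the induction.

*Step 4: combining the factors.* We have $W^+=YDY^\top=(PG)D^+(PG)^\top$. Therefore

$$L^+_{ji}=P_{ji}+G_{ji}+\sum_{i<l<j}P_{jl}G_{li}.$$

Each term of the last sum is $O(\Theta_{lj}\Theta_{il}\nu_l/\nu_i)$, which is $\approx0$ by Lemma B.2(ii). Finally, $P_{ji}+G_{ji}\approx\Phi^D_{ij}(L_{ji})$. ∎

To describe the dynamics once $k$ blocks are learned, split the coordinates after block $k$:

$$W=\begin{pmatrix}I-R&B^\top\\B&C\end{pmatrix},\qquad H=\begin{pmatrix}H'&0\\0&H''\end{pmatrix}.$$

The upper left block of $M$ is $I+\frac12(H'R+RH')$, and its lower left block is $-\frac12(H''B+BH')$. For bounded $W$, multiplying out (2.1) gives

$$R^+=R-H'R-RH'+O(\|R\|^2+\|B\|^2).\tag{C.2}$$

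For $k=m$ we have $H''=0$, and also

$$B^+=B-\tfrac12(I+C)BH'+O(\|B\|\|R\|+\|B\|^3),\qquad C^+=C+O(\|B\|^2).\tag{C.3}$$

**Lemma C.3 (Terminal Contraction).** *Let $k=m$. Fix $q<1$ larger than $1-h_m/2$ and than every $|1-h_i-h_j|$ with $i,j\le m$. If $R,B,C$ are $O(\omega^c)$ at time $t'$, then for all $t\ge t'$,*

$$\|B(t)\|\le q^{t-t'}\|B(t')\|,\qquad R(t)=O(\omega^cq^{t-t'}),\qquad C(t)=O(\omega^c).$$

*Proof.* The linear part of (C.2) multiplies $R_{ij}$ by $1-h_i-h_j$. The linear part of (C.3) multiplies the $i$-th block column of $B$ by $1-h_i/2$. While $R,B,C$ are below a small constant, both $\|B\|$ and $\|R\|+\|B\|$ therefore contract by the factor $q$. The increments of $C$ then sum to $O(\|B(t')\|^2)$, so the smallness persists. ∎

**Proof of Theorem 3.1.** (a) Let $t_0=\lceil T_1/2\rceil$. The block factorization is smooth near $W_0$. For $t\le t_0$, Lemma C.1 therefore gives

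$$D_i=\nu_i\big(D_i^0+O(\sqrt\omega)\big),\qquad L_{ji}=\Theta_{ij}\big(L_{ji}^0+O(\sqrt\omega)\big).$$

The reference dynamics obey the same estimates, because $\sum_{\tau\le t_0}\|\Lambda(\tau)\|=O(\sqrt\omega)$. So (a) holds up to $t_0$.

Suppose inductively that throughout $[t_0,t]$, where $t+1\le T_{m+1}$,

$$\|D_i-\Lambda_i\|\le\nu_i/N,\qquad\|L_{ji}-Z_{ji}\|\le\Theta_{ij}.\tag{C.4}$$

By Lemmas B.1 and B.3(i), Lemma C.2 applies at these times with uniform constants.

For symmetric $X,X'$, we have $\|F_i(X)-F_i(X')\|\le\max|F_i'|\cdot\|X-X'\|$, with the maximum over an interval containing both spectra. This follows by evaluating both differences between eigenvectors of $X$ and of $X'$. Now $|F_i'|\le e^{2b_i}$ on $[0,1/2]$, and $|F_i'|\le1$ near $1$ because $F_i'(1)=1-2h_i$. The map $F_{m+1}$ is the identity.

Put $\varepsilon_i=\|D_i-\Lambda_i\|/\nu_i$. By Lemma B.1, we obtain $\varepsilon_i^+\le\varepsilon_i+O(\omega^c)$ at all but $O(1)$ steps near $T_i$. At those steps, $\varepsilon_i^+=O(\varepsilon_i+\omega^c)$. Hence $\varepsilon_i=O(N\omega^c)$ up to time $t+1$.

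Since $\Phi^D_{ij}$ is Lipschitz in $D$,

$$(L_{ji}-Z_{ji})^+=\Phi_{ij}^\Lambda(L_{ji}-Z_{ji})+O(N\omega^c\Theta_{ij}).$$

Summing with Lemma B.3(i) gives $L_{ji}-Z_{ji}=O(N^2\omega^c\Theta_{ij})$ at time $t+1$. For small $\omega$, these bounds imply (C.4) at $t+1$. The induction is complete, and decreasing $c$ absorbs the powers of $N$.

(b) and (d). Before $t_0$, both $W$ and $\Lambda$ are $O(\sqrt\omega)$. On $[t_0,2T_m]$, part (a) gives $L=I+O(\omega^c)$ and hence $W=\Lambda+O(\omega^c)$. For later times, apply Lemma C.3 from $\lfloor2T_m\rfloor$, together with Lemma B.1.

(c) By Lemma C.3, we may choose $\kappa$ so large that all off-diagonal blocks are $O(\omega)$ after $T_{m+1}$. Before that time, the $l$-th term of (C.1) is $O(\Theta_{lj}\Theta_{li}\nu_l)$. This scale equals $\omega e^{(b_i+b_j)t}$ until $T_l$ and decreases afterwards. Its maximum is $\omega^{1-(b_i+b_j)/(2b_l)}$.

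For $l=i$ this is the claimed order, and for $l<i$ it is smaller by a power of $\omega$. At time $\lfloor T_i\rfloor$, the term $L_{ji}D_i$ attains the claimed order, by (a) and Lemmas B.1 and B.3(ii). ∎

## D Theoretical Analysis of the Test Loss

### D.1 The Ascents

Assume the hypotheses of Theorem 3.2, and write $\Delta\ell=\ell^+-\ell$. We divide time into an initial phase, transition windows $|t-T_k|\le\xi N$, the plateaus between them, and a terminal phase. Here $\xi>0$ is a small constant. Put $t_k=\lceil T_k+\xi N\rceil$.

By Theorem 3.1(b), there is $c_0>0$, the same for all small $\xi$, such that

$$W=\operatorname{diag}(I,\dots,I,\Lambda_k,0,\dots,0)+O(\omega^{c_0})\quad\text{for }|t-T_k|\le\xi N+1.\tag{D.1}$$

We require $(2b_1+2p_1)\xi\le c_0/2$.

**Lemma D.1 (Initial Phase and Transitions).** *There is a constant $t_*$ such that $\ell(t)=\ell(0)+O(\omega)$ for $t\le t_*$. Moreover, $\Delta\ell<0$ for $t_*\le t\le T_1-\xi N$ and in every transition window.*

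*Proof.* In the initial phase, Lemma C.1 gives

$$\ell(t)=\tfrac12\|\hat x\|^2-\nu_1(t)\left(\hat x_1^\top D_1^0\hat x_1+O\big(e^{-(b_1-b_2)t}+\nu_1(t)\big)\right).$$

Since $\hat x_1^\top D^0_1\hat x_1>0$ and $\nu_1^+=e^{2b_1}\nu_1$, the claims about this phase follow.

In window $k$, (D.1) gives $\ell=\ell_k+\frac12\|(I-\Lambda_k)\hat x_k\|^2+O(\omega^{c_0})$. By Lemma B.1, each eigenvalue $\lambda$ of $\Lambda_k$ satisfies

$$(1-\lambda)^2-(1-\lambda^+)^2\ge2h_k\lambda(1-\lambda)^2\ge c\,\omega^{c_0/2}.$$

This decrease exceeds the error term. ∎

**Lemma D.2 (Plateau Expansion).** *Let $k<m$, and write $\varrho=e^{-p_k(t-T_k)}$, $\theta=\theta_k$ and $\nu=\nu_{k+1}$. There are $\alpha_k,\beta_k\asymp1$, independent of $t$, such that for $t_k\le t\le T_{k+1}-\xi N+1$,*

$$\ell=\ell_k+\alpha_k\varrho^2-\chi_k\theta-\beta_k\nu+O\big(\omega^c(\varrho^2+\theta+\nu)\big).$$

*Proof.* Split $W$ after block $k$. In this range $\Theta_{k,k+1}=\theta$, and $R,B,C$ are $O(\omega^c)$.

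*The block $B$.* In (C.1) with $i\le k<j$, each interval $[l,j]$ contains $[k,k+1]$. The inclusion is strict unless $l=i=k$ and $j=k+1$. Theorem 3.1 and Lemmas B.2(i) and B.3 give

$$B_{k+1,k}=\theta\big(L^0_{k+1,k}K_k+O(\omega^c)\big),\qquad\text{all other blocks of }B\text{ are }O(\omega^c\theta).\tag{D.2}$$

The same argument proves (D.2) for $k=m$ at time $t_m$.

*The block $C$.* In (C.1) with $k<i\le j$, the terms with $l\le k$ are $O(\theta^2)$. The term with $l=i=j=k+1$ is $D_{k+1}=\nu(D^0_{k+1}+O(\omega^c))$. All other terms are $O(\omega^c\nu)$. Thus

$$C=\nu\operatorname{diag}(D_{k+1}^0,0,\dots,0)+O(\omega^c\nu+\theta^2).$$

*The block $R$.* Define

$$\bar R(t)=e^{-p_k(t-t_k)}\operatorname{diag}\big(0,\dots,0,I-\Lambda_k(t_k)\big),\qquad X=R-\bar R.$$

The last block of $\bar R$ has eigenvalues $\asymp\varrho$. By (D.1) and the choice of $\xi$, we have $X(t_k)=O(\omega^c\varrho(t_k))$. The linear part of (C.2) has norm $e^{-p_k}$, and $\bar R$ solves it exactly. Hence

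$$\|X^+\|\le e^{-p_k}\|X\|+O\big(\|R\|(\|X\|+\varrho)+\|B\|^2\big).\tag{D.3}$$

Convexity of $x\mapsto-\log(1-x)$ gives $r_k\le p_k/4$, so $\theta^2$ decays strictly more slowly than $\varrho$. Summing (D.3) over $O(N)$ steps, with $R=O(\omega^c)$ and $B=O(\theta)$, gives $X=O(\omega^c\varrho+\theta^2)$.

*The loss.* Split $\hat x=(x',x'')$ after block $k$. Then $(I-W)\hat x=(Rx'-B^\top x'',\ x''-Bx'-Cx'')$, so

$$\ell=\ell_k+\tfrac12\|Rx'\|^2-x''^\top Bx'-x''^\top Cx''+O\big(\|R\|\|B\|+\|B\|^2+\|C\|^2\big).$$

Substituting the three estimates proves the claim, with $\alpha_k=\|\bar Rx'\|^2/(2\varrho^2)$ and $\beta_k=\hat x_{k+1}^\top D^0_{k+1}\hat x_{k+1}$. ∎

**Lemma D.3 (Terminal Phase).** *We have $\Delta\ell<0$ for all $t\ge t_m$, and Theorem 3.2(c) holds.*

*Proof.* Split $W$ after block $m$, and define $\varrho,\bar R,X,x'$ as above with $k=m$. Let $\tau=t-t_m$ and $\vartheta=\|B(t_m)\|$, which is $0$ if $d=s$. Put $q_0=1-h_m/2$. Choose $q_-<q_0<q<1$ so close to $q_0$ that $q^2<q_-$ and $1-h_i/2<q_-$ for all $i<m$. Note that $e^{-p_m}<q^2$.

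Lemma C.3 gives $\|B\|\le\vartheta q^\tau$, $R=O(\omega^cq^\tau)$ and $C=O(\omega^c)$. In particular $\sum_{t\ge t_m}\|R\|=O(\omega^c)$. Summing (D.3) therefore gives, for all $\tau\ge0$,

$$R=\bar R+O(\omega^c\varrho+\vartheta^2q^{2\tau}).$$

Let $B_i$ be the $i$-th block column of $B$, and let $y=\|B_m\hat x_m\|$. By (D.2) and $\chi_m\ge\zeta$, we have $y(t_m)\asymp\vartheta$ and $B_i(t_m)=O(\omega^c\vartheta)$ for $i<m$. By (C.3),

$$B_i^+=\Big(I-\frac{h_i}2(I+C)\Big)B_i+O(\omega^c\vartheta q^{2\tau}).$$

For $i<m$ this gives $B_i=O(\omega^c\vartheta q_-^\tau)$. For $i=m$, induction on $\tau$ gives both $y\ge y(t_m)q_-^\tau$ and $y^+=(q_0+O(\omega^c))y$. Indeed, the first bound makes the additive error $O(\omega^cy)$, and the second then propagates the first.

It follows that $\|Bx'\|=(1+O(\omega^c))y$ and $Rx'=\bar Rx'+O(\omega^c(\varrho+y))$. Hence

$$2\ell=\|Rx'\|^2+\|Bx'\|^2=(1+O(\omega^c))\big(\|\bar Rx'\|^2+y^2\big).$$

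Each step multiplies the first summand by $(1-2h_m)^2$ and the second by $q_0^2+O(\omega^c)$. So $\ell$ strictly decreases. The second summand vanishes if $d=s$, and it eventually dominates if $d>s$. ∎

**Proof of Theorem 3.2.** By Lemmas D.1 and D.3, only the plateaus remain. Fix $k<m$, and abbreviate $p=p_k$, $r=r_k$, $b=b_{k+1}$ and $\delta=\delta_k$. Taking differences in Lemma D.2 gives

$$\Delta\ell=-\alpha\varrho^2+\chi\theta-\beta\nu+O\big(\omega^c(\varrho^2+\theta+\nu)\big),\tag{D.4}$$

where $\alpha=(1-e^{-2p})\alpha_k$, $\chi=(1-e^{-r})\chi_k$ and $\beta=(e^{2b}-1)\beta_k$. If $\chi_k\le-\zeta$, this is negative on the whole plateau.

Suppose $\chi_k\ge\zeta$, and put $\tau=t-T_k$. Since $\nu=\delta^2e^{2b\tau}$,

$$\frac{\varrho^2}\theta=e^{-(2p-r)(\tau-\tau^-)},\qquad\frac\nu\theta=e^{(2b+r)(\tau-\tau^+)},$$

where

$$\tau^-=\frac{\log(1/\delta)}{2p-r},\qquad\tau^+=\frac{\log(1/\delta)}{2b+r}.$$

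We have $r\le p/4$ and $b<p/2$, so $2p-r>2b+r$. Also $T_{k+1}-T_k=\log(1/\delta)/b$. Thus $0<\tau^-<\tau^+<T_{k+1}-T_k$, and all gaps are positive multiples of $N$. For small $\xi$, both $T_k+\tau^\pm$ lie in the plateau, at distance $\asymp N$ from its ends.

For $\tau\le(\tau^-+\tau^+)/2$, we have $\nu=O(\omega^c\theta)$. So $\Delta\ell$ has the sign of

$$\log(\chi/\alpha)+(2p-r)(\tau-\tau^-)+O(\omega^c).$$

Along integer times this sequence is strictly increasing, and it becomes positive at $\tau^-+O(1)$. For larger $\tau$, we have $\varrho^2=O(\omega^c\theta)$. So $\Delta\ell$ has the sign of

$$\log(\chi/\beta)-(2b+r)(\tau-\tau^+)+O(\omega^c).$$

This sequence is strictly decreasing, and it ceases to be positive at $\tau^++O(1)$. There is therefore exactly one ascent, with the stated endpoints.

By (D.4), each increment during the ascent is $O(\theta)$, so the height is $O(\delta e^{-r\tau^-})$. A sufficiently large constant number of steps after $T_k+\tau^-$, a single increment is at least $\chi\theta/2$. The height is thus

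$$\asymp\delta e^{-r\tau^-}=\delta^{2p/(2p-r)}=\omega^{\gamma_k}.$$

Finally, $r\le p/4$ and $b>0$ give $\gamma_k<4/7$. ∎

### D.2 Random Initialization

**Proof of Theorem 3.3.** The first $s$ rows of $U_0$ are almost surely independent. On that set, the map from $U_0$ to the free entries of the first $s$ columns of $W_0$ is a submersion. These entries correspond diffeomorphically to $(L^0,D_1^0,\dots,D_m^0)$, which therefore has a joint density.

Condition on $D_k^0$. The vector $K_k\hat x_k$ is then deterministic, and its norm is bounded below as $\omega\to0$. So the event $|\chi_k|<\zeta$ confines $L^0_{k+1,k}$ to a slab of width $O(\zeta)$. (For $k=m$ and $d=s$, the event is empty once $\zeta<1$.) A probability measure with a density gives uniformly small mass to thin slabs. By the reverse Fatou lemma and dominated convergence,

$$\lim_{\zeta\to0}\limsup_{\omega\to0}\mathbb P\big(\min_k|\chi_k|<\zeta\big)=0.$$

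For fixed $\zeta$, the threshold on $\omega$ in Theorem 3.2 is almost surely positive. Hence, with probability tending to one, the Swing-bys correspond exactly to the $k<m$ with $\chi_k>0$.

Now multiply the rows in block $k$ by a sign $\epsilon_k$, for each $k$. This preserves the law of $U_0$ and leaves $D^0$ and every $K_k$ unchanged. It replaces $\chi_k$ by $\epsilon_k\epsilon_{k+1}\chi_k$ for $k<m$. These changes act transitively on the sign patterns of $(\chi_1,\dots,\chi_{m-1})$, so all patterns are equally likely. This proves the first claim.

For a finite sample, restrict $A$ and $\hat x$ to the first $s$ coordinates, where all samples lie. Consider

$$\det A\cdot\det[\hat x,A\hat x,\dots,A^{s-1}\hat x].$$

This is a polynomial in the samples. It is not identically zero, because $sn\ge s$ vectors can produce any positive definite $A$. It is therefore almost surely nonzero. In that case $A$ has $s$ distinct positive eigenvalues, and $\hat x$ has a nonzero component along each eigenvector. Passing to this eigenbasis preserves the algorithm and the Gaussian law of $U_0$. The first claim then applies with $m=s$. ∎

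## E Additional Discussions

### E.1 Multiple Descents

The signs of the initial entries do not determine the loss curve. For example, take three distinct signal strengths with $d=s=3$. Let $W_0$ have unit diagonal, $w_{12}=w_{13}=1/2$ and $w_{23}=1/8$. Every entry is positive, but $L^0_{32}=-1/6$, so no Swing-by follows the second concept. Changing $w_{23}$ to $1/2$ gives $L^0_{32}=1/3$ and creates one.

### E.2 The Role of Dimension

Yang et al. observed weaker Swing-bys in high dimension. By Theorem 3.3, the limiting probability of a Swing-by does not depend on $d$ or $d'$. The width instead affects the size of the interaction. For Gaussian $U_0$ and distinct strengths, $L^0_{k+1,k}$ is a standard normal variable divided by $\|u_k^\perp\|$, so its typical size is $d'^{-1/2}$ for large $d'$. Non-informative directions also slow the final convergence. By Theorem 3.2(c), for small steps they reduce its exponential rate by a factor close to $4$.

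### E.3 Future Directions

Our results are asymptotic in $\omega$, and we have not computed how the required smallness depends on the dimension, the gaps or the step size. Theorem 3.1 covers $1/2\le\eta a_1<1$, but we do not count ascents in that range, where learned blocks can oscillate. Untied and deeper networks are also not covered.
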